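# A SHORT PROOF OF CONSISTENCY FOR REGULARIZED LATENT CLASS ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized latent class estimator of Chen, Li, Liu and Ying (2017) penalizes the spacings between sorted item response probabilities. Their main results are root-$N$ consistency and recovery of the partially merged pattern. We derive both from one deterministic inequality, by comparing the estimator first with the true parameter and then with its own average over the truly merged classes. The argument uses only calculus, compactness and Markov's inequality, and it gives finite-sample bounds. We also show by an example that the identifiability assumption must cover competing parameters with tied class proportions, as the original proof implicitly requires.

Key words: latent class analysis, regularization, SCAD, partially merged pattern, consistency

## 1. Introduction

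In cognitive diagnosis, an item usually separates some latent classes and treats others alike, so many of its response probabilities coincide. Chen, Li, Liu and Ying (2017), henceforth CLLY, estimate this partially merged pattern by applying the SCAD penalty of Fan and Li (2001) to the spacings of the sorted probabilities. Their Theorem 1 states that the global maximizer of the penalized likelihood is root-$N$ consistent whenever the tuning parameter $\lambda_N$ tends to zero. Their Theorem 2 states that it recovers the pattern if also $\sqrt N\lambda_N\to\infty$.

Penalties on sorted spacings also appear in order selection for mixtures (Chen and Khalili, 2008; Manole and Khalili, 2021) and in regression (Ke *et al.*, 2015; Stokell *et al.*, 2021). For latent class models, Ma *et al.* (2023) study a truncated Lasso penalty, and Xu *et al.* (2026) refine an initial estimate that is assumed to be root-$N$ consistent. These works treat different estimators. For the CLLY estimator, the only proof we know is the original one. It uses four lemmas, a stochastic Taylor expansion, and a large deviation result for generalized likelihood ratio tests (Li *et al.*, 2016).

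The proof given here rests on two observations. First, the log-likelihood is linear in the table of observed frequencies, so all the randomness is controlled by a single number, the error in that table. Second, the penalty cannot decrease near the truth, and it can decrease by only $O(\lambda^2)$ elsewhere. The Kullback–Leibler divergence therefore absorbs it on the whole parameter space, and no preliminary consistency argument is needed.

The tools are classical. Treating a multinomial estimator as a function of the frequencies is the approach of Birch (1964), among others. Quadratic growth is a standard route to stability of optimizers (Bonnans and Shapiro, 2000, Chapter 4). Comparison with group averages is used for local optima in regression by Ke *et al.* (2015) and Ma and Huang (2017), and is a form of exact penalization (Clarke, 1983). That the penalty cannot decrease near the truth is Lemma 2 of CLLY. We obtain it from an identity that serves both theorems. No result of these works is assumed.

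Section 2 defines the estimator, Section 3 states the results, and Section 4 compares the two proofs. Appendices A and B contain the entire proof of the two theorems. Appendix C gives the example on identifiability, which that proof does not use.

## 2. Regularized Latent Class Analysis

### 2.1. Latent Class Models

There are $J$ binary items and $M$ latent classes. Class $m$ has proportion $\pi_m$ and answers item $j$ positively with probability $c_{j,m}$. Write $\theta=(\mathbf c,\pi_1,\dots,\pi_{M-1})$, with $\pi_M=1-\sum_{m<M}\pi_m$. A response vector $y\in\{0,1\}^J$ has probability

$$P_\theta(y)=\sum_{m=1}^M\pi_m\prod_{j=1}^J c_{j,m}^{y_j}(1-c_{j,m})^{1-y_j}.$$

We observe $N$ independent responses from $P_{\theta^0}$. If $f(y)$ is the fraction of them equal to $y$, the log-likelihood is $l(\theta)=N\sum_y f(y)\log P_\theta(y)$. Let $\|\cdot\|$ be the Euclidean norm and put $\varepsilon_N=\|f-P_{\theta^0}\|$. Each $Nf(y)$ is binomial, so

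$$E\varepsilon_N^2=\frac1N\sum_y P_{\theta^0}(y)\{1-P_{\theta^0}(y)\}\le\frac1N. \tag{1}$$

### 2.2. The Regularized Estimator

Sort row $j$ of $\mathbf c$ as $c_{j,(1)}\le\dots\le c_{j,(M)}$, and call $d_{j,m}(\mathbf c)=c_{j,(m+1)}-c_{j,(m)}$ its *spacings*. For $\lambda\ge0$ and a fixed $a>2$, the penalty is

$$\kappa_\lambda(\mathbf c)=\sum_{j=1}^J\sum_{m=1}^{M-1}p_\lambda(d_{j,m}(\mathbf c)),\qquad
p_\lambda(x)=\begin{cases}\lambda x,&0\le x\le\lambda,\\[2pt] \dfrac{2a\lambda x-x^2-\lambda^2}{2(a-1)},&\lambda<x\le a\lambda,\\[6pt] b_\lambda,&x>a\lambda.\end{cases}$$

Fan and Li (2001) have $b_\lambda=(a+1)\lambda^2/2$, while CLLY print $b_\lambda=(a+1)^2\lambda^2/2$. Everything below holds for either value.

For a fixed $\delta>0$, the parameter space is

$$\Theta=\{\theta:\ \delta\le c_{j,m}\le1-\delta\text{ for all }j,m,\quad \delta\le\pi_1<\dots<\pi_M\}.$$

Its closure $\bar\Theta$ allows ties among the $\pi_m$, and is compact and convex. We let $\hat\theta$, with components $\hat{\mathbf c}$ and $\hat{\boldsymbol\pi}$, be any maximizer over $\bar\Theta$ of

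$$l(\theta)-N\kappa_\lambda(\mathbf c). \tag{2}$$

One exists because (2) is upper semicontinuous. Since (2) is continuous in $\boldsymbol\pi$, every maximizer over $\Theta$ is also a maximizer over $\bar\Theta$. Our results therefore cover the estimator of CLLY, who maximize over $\Theta$.

## 3. Theoretical Properties

**Definition 1.** We write $\mathbf c\sim\mathbf c'$, and say that the partially merged patterns agree, if $c_{j,k}-c_{j,m}$ and $c'_{j,k}-c'_{j,m}$ have the same sign (positive, zero or negative) for all $j,k,m$.

The conditions are those of CLLY, with A2 read as explained in Remark 1.

**A1** The true parameter $\theta^0$ belongs to $\Theta$.

**A2** It is identifiable: $E\,l(\theta)<E\,l(\theta^0)$ for every $\theta\in\bar\Theta$ other than $\theta^0$.

**A3** The Fisher information $I=\sum_y\nabla P_{\theta^0}(y)\nabla P_{\theta^0}(y)^\top/P_{\theta^0}(y)$ is positive definite.

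*Remark 1.* Condition A2 is ordinary identifiability up to relabeling of the classes, within the bounds set by $\delta$. CLLY print it with $\Theta$ in place of $\bar\Theta$, but their proof needs the form above. Indeed, suppose that a point of $\bar\Theta\setminus\Theta$ has distribution $P_{\theta^0}$. Then the probability on the right of their display (28), which must decay exponentially, equals one for all small values of their $\varepsilon_1$. Proposition 1 below shows that no other proof can avoid the issue, because both theorems are false under the literal reading.

The first theorem bounds the estimation error in every sample. All constants depend only on $J,M,\delta,a$ and $\theta^0$.

**Theorem 1.** *Assume A1–A3. There are constants $\lambda_0,C>0$ such that, for every sample and every $\lambda\in[0,\lambda_0]$,*

$$\|\hat\theta-\theta^0\|\le C\varepsilon_N. \tag{3}$$

*In particular, if $\lambda=\lambda_N\to0$, then for all large $N$ and all $t>0$,*

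$$P\Big(\|(\hat{\mathbf c},\hat{\boldsymbol\pi})-(\mathbf c^0,\boldsymbol\pi^0)\|>t/\sqrt N\Big)\le MC^2/t^2.$$

*Thus the estimator is consistent, with error $O_P(1/\sqrt N)$.*

See Appendix A for the proof. It follows that $\hat\theta\in\Theta$ with probability tending to one, and on that event the maximum over $\Theta$ is attained. The second theorem concerns the pattern.

**Theorem 2.** *Assume A1–A3. There is a constant $\eta>0$ such that $\hat{\mathbf c}\sim\mathbf c^0$ whenever $\lambda\le\lambda_0$ and $\varepsilon_N<\eta\lambda$. In particular, if $\lambda=\lambda_N\to0$ and $\sqrt N\lambda_N\to\infty$, then for all large $N$,*

$$P(\hat{\mathbf c}\sim\mathbf c^0)\ge1-\frac1{\eta^2N\lambda_N^2}\longrightarrow1.$$

See Appendix B for the proof. The last result, proved in Appendix C, justifies Remark 1.

**Proposition 1.** *Let $J=M=6$, $\delta=1/20$ and $\lambda_N=N^{-1/5}$. There are $\rho>0$ and $\theta^0$, satisfying A1, A3, and A2 with $\Theta$ in place of $\bar\Theta$, for which the following holds. With probability tending to one, no maximizer of (2) over $\Theta$ or $\bar\Theta$ lies within distance $\rho$ of $\theta^0$ or has the pattern of $\mathbf c^0$.*

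## 4. Discussions and Summary

Both theorems come from inequality (5) below, which expresses the optimality of $\hat\theta$, together with identity (7) for the penalty. Inequality (5) holds on the whole parameter space. It removes the need for the large deviation bound (Lemma 1 of CLLY), the stochastic Taylor expansion, and the uniform bound in probability on the score (their Lemma 3). Identity (7) replaces the counting of spacings (their Lemma 2). Merging all classes at once avoids selecting an extremal cluster and differentiating the sorted penalty (their Lemma 4).

The conditions on $\lambda_N$ are unchanged. The deterministic conclusions hold for all maximizers and all admissible $\lambda$ simultaneously. No separate treatment is needed for true values on the boundary of $\Theta$, or for items on which all classes agree, a case omitted from the original proof.

## Appendix

## A. Proof of Theorem 1

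*The likelihood.* Each $P_\theta(y)$ is a polynomial in $\theta$ and is at least $\delta^J$ on $\bar\Theta$. Hence the vector $g(\theta)=(\log P_\theta(y))_y$ and the Kullback–Leibler divergence

$$D(\theta)=\langle P_{\theta^0},\,g(\theta^0)-g(\theta)\rangle$$

are smooth on a neighborhood of $\bar\Theta$. Let $L>0$ bound the operator norms of $\nabla g$ and $\nabla^2D$ on $\bar\Theta$.

Differentiating the polynomial identity $\sum_yP_\theta(y)=1$ gives $\nabla D(\theta^0)=0$ and $\nabla^2D(\theta^0)=I$. Consequently, for some $\gamma>0$,

$$D(\theta)\ge2\gamma\|\theta-\theta^0\|^2\qquad\text{for all }\theta\in\bar\Theta. \tag{4}$$

In a small open ball around $\theta^0$, this follows from A3 and Taylor's theorem. The rest of $\bar\Theta$ is compact, and there $D$ is continuous and positive by A2.

Up to an additive constant, $l(\theta)/N=\langle f-P_{\theta^0},g(\theta)\rangle-D(\theta)$. Since $\hat\theta$ maximizes (2) and $g$ is $L$-Lipschitz on the convex set $\bar\Theta$, the Cauchy–Schwarz inequality gives

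$$D(\hat\theta)-D(\theta)+\kappa_\lambda(\hat{\mathbf c})-\kappa_\lambda(\mathbf c)\le L\varepsilon_N\|\hat\theta-\theta\|\qquad\text{for all }\theta\in\bar\Theta. \tag{5}$$

*The penalty.* Let $Z=\{(j,m):d_{j,m}(\mathbf c^0)=0\}$, and fix $\rho>0$ such that every nonzero spacing of $\mathbf c^0$ is at least $3\rho$. Suppose that $a\lambda<\rho$ and $\|\mathbf c-\mathbf c^0\|\le\rho$. Then

$$c^0_{j,k}>c^0_{j,m}\quad\Longrightarrow\quad c_{j,k}-c_{j,m}\ge\rho>a\lambda. \tag{6}$$

So a permutation that sorts row $j$ of $\mathbf c$ also sorts row $j$ of $\mathbf c^0$. Thus *$d_{j,m}(\mathbf c)$ and $d_{j,m}(\mathbf c^0)$ are differences of the same two coordinates*. For $(j,m)\notin Z$, both exceed $a\lambda$ and incur the same penalty $b_\lambda$. Hence

$$\kappa_\lambda(\mathbf c)-\kappa_\lambda(\mathbf c^0)=\sum_{(j,m)\in Z}p_\lambda(d_{j,m}(\mathbf c))\ge0. \tag{7}$$

*Comparison with the truth.* Since $\kappa_\lambda(\mathbf c^0)=O(\lambda^2)$, we can choose $\lambda_0\in(0,\rho/a)$ such that $\kappa_\lambda(\mathbf c^0)\le\gamma\rho^2$ for all $\lambda\le\lambda_0$. Take such a $\lambda$ and put $r=\|\hat\theta-\theta^0\|$. Then

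$$\kappa_\lambda(\hat{\mathbf c})-\kappa_\lambda(\mathbf c^0)\ge-\gamma r^2,$$

by (7) if $r\le\rho$, and by $\kappa_\lambda(\hat{\mathbf c})\ge0$ if $r>\rho$. Taking $\theta=\theta^0$ in (5) and using (4), we get

$$2\gamma r^2-\gamma r^2\le L\varepsilon_Nr.$$

This is (3) with $C=L/\gamma$. Restoring the coordinate $\pi_M$ multiplies the error by at most $\sqrt M$, so the probability bound follows from (1) and Markov's inequality. $\square$

## B. Proof of Theorem 2

Keep the notation of Appendix A. Choose $\eta>0$ with $2C\eta\le1$ and $L(1+C)\sqrt{JM}\,\eta\le1$. Suppose that $\lambda\le\lambda_0$ and $\varepsilon_N<\eta\lambda$. By (3), $2r<\lambda<\rho$. By (6), every strict inequality within a row of $\mathbf c^0$ persists in $\hat{\mathbf c}$. It remains to show that the ties persist.

Put $S=\sum_{(j,m)\in Z}d_{j,m}(\hat{\mathbf c})$. Classes tied in a row of $\mathbf c^0$ are consecutive in the common sorting order, and the spacings between them are indexed by $Z$. Their entries in $\hat{\mathbf c}$ therefore differ by at most $S$, and it suffices to prove $S=0$.

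*Comparison with the average.* Define $\tilde\theta\in\bar\Theta$ by keeping $\hat{\boldsymbol\pi}$ and, in each row, averaging the entries of $\hat{\mathbf c}$ over each group of classes tied in $\mathbf c^0$. No entry moves by more than $S$, and the averaging is an orthogonal projection that fixes $\theta^0$. Hence

$$\|\hat\theta-\tilde\theta\|\le\sqrt{JM}\,S,\qquad\|\tilde\theta-\theta^0\|\le r.$$

For $(j,m)\in Z$ we have $d_{j,m}(\tilde{\mathbf c})=0$ and $d_{j,m}(\hat{\mathbf c})\le2r<\lambda$. Applying (7) to both matrices gives

$$\kappa_\lambda(\hat{\mathbf c})-\kappa_\lambda(\tilde{\mathbf c})=\lambda S.$$

The segment from $\hat\theta$ to $\tilde\theta$ stays within distance $r$ of $\theta^0$, and $\nabla D(\theta^0)=0$, so $\|\nabla D\|\le Lr$ along it. Taking $\theta=\tilde\theta$ in (5) now yields

$$\lambda S\le L(\varepsilon_N+r)\|\hat\theta-\tilde\theta\|\le L(1+C)\sqrt{JM}\,\varepsilon_N\,S.$$

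The coefficient of $S$ on the right is less than $\lambda$. Hence $S=0$ and $\hat{\mathbf c}\sim\mathbf c^0$. Finally, (1) and Markov's inequality give $P(\varepsilon_N\ge\eta\lambda)\le1/(\eta^2N\lambda^2)$. $\square$

## C. Proof of Proposition 1

The example restricts the possible mixture decompositions by covering a support with faces of the cube, a device used by Montúfar (2013).

*Construction.* Write $c_{j,m}=\delta+(1-2\delta)u_{j,m}$ with $u_{j,m}\in[0,1]$. Let $F_{\mathbf u,\boldsymbol\pi}$ be the latent class distribution with response probabilities $\mathbf u$. Then $P_\theta$ is obtained from $F_{\mathbf u,\boldsymbol\pi}$ by flipping each response independently with probability $\delta$. This is an invertible linear map, so identifiability and the rank of the Jacobian can be checked on $F$.

Denote a response vector by the list of its positive items. Let $F^0$ be the following distribution.

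| $v_0$ | $v_1$ | $v_2$ | $v_3$ | $v_4$ | $v_5$ | $v_6$ | $v_7$ | $v_8$ | $v_9$ | $v_{10}$ | $v_{11}$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\emptyset$ | 1 | 12 | 123 | 1234 | 12345 | 123456 | 23456 | 3456 | 456 | 56 | 6 |
| 1/28 | 1/28 | 1/28 | 2/28 | 2/28 | 2/28 | 2/28 | 3/28 | 3/28 | 5/28 | 5/28 | 1/28 |

These twelve vertices form a cycle without chords in the cube $\{0,1\}^6$.

*Identifiability.* The support of a product distribution is a face of the cube, and the only faces contained in this cycle are vertices and edges. Six classes can therefore produce $F^0$ only if their supports form one of the two perfect matchings of the cycle. Each matching determines the parameters up to relabeling.

- The edges $\{v_0,v_1\},\dots,\{v_{10},v_{11}\}$ have masses $(2,3,4,5,8,6)/28$. These are distinct, so sorting gives one point $\theta^0\in\Theta$.
- The edges $\{v_1,v_2\},\dots,\{v_{11},v_0\}$ have masses $(2,4,4,6,10,2)/28$. These have ties, so sorting gives a finite set $T\subset\bar\Theta\setminus\Theta$.

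Thus A1 holds, A2 holds over $\Theta$, and the zero set of $D$ in $\bar\Theta$ is $\{\theta^0\}\cup T$.

*Fisher information.* For A3, it suffices to show that the 42 partial derivatives of $F$ in the variables $u_{j,m}$ and $\pi_1,\dots,\pi_6$ are linearly independent at $\theta^0$. Consider a class $m$ supported on an edge in direction $k$. The derivatives in $\pi_m$ and $u_{k,m}$ span the point masses at the two endpoints. Modulo these, the derivative in $u_{j,m}$, for $j\ne k$, is a nonzero multiple of the class distribution with item $j$ flipped. Call this distribution the *shift* of the class with offset $j-k\pmod 6$. We must show that a linear combination of the 30 shifts that vanishes off the cycle has all coefficients zero.

The class on $\{\emptyset,1\}$ has shifts supported on $\{j,1j\}$, for $j=2,\dots,6$. The vertices $3$, $4$ and $15$ are off the cycle and each has just one neighbor on it, so each belongs to just one shift. The coefficients of this class with offsets $2,3,4$ therefore vanish. The same holds for every class, because the cube symmetry $y\mapsto(1-y_5,1-y_6,y_1,\dots,y_4)$ sends $v_i$ to $v_{i+2}$ (indices modulo 12) and preserves offsets.

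The remaining two shifts of the class on $\{\emptyset,1\}$ contain the vertices $2$ and $16$, respectively. The only other shifts containing these vertices are $\{2,23\}$, with offset 4, and $\{16,156\}$, with offset 2. Both already have coefficient zero. Hence the remaining two coefficients vanish, and by symmetry all do. This proves A3.

*Failure of the conclusions.* Take $\theta^1\in T$. Every row of $\mathbf u^0$ and of $\mathbf u^1$ contains both 0 and 1. The other values in $\mathbf u^0$ are $1/2,2/5$ for item 1, then $2/3,3/8$ for item 3, and $1/2,5/6$ for item 5. The only other value in $\mathbf u^1$ is $1/2$, for items 2, 4 and 6. Writing $b=b_{\lambda_N}$, we have for large $N$

$$\kappa_{\lambda_N}(\mathbf c^0)=12b,\qquad\kappa_{\lambda_N}(\mathbf c^1)=9b.$$

Neither (5) nor (7) uses A2. Since $b$ is of order $N^{-2/5}$, (1) gives $\varepsilon_N=o_P(b)$. By (5) with $\theta=\theta^1$, with probability tending to one every maximizer satisfies

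$$D(\hat\theta)+\kappa_{\lambda_N}(\hat{\mathbf c})\le10b.$$

By (7), the penalty is at least $12b$ within distance $\rho$ of $\theta^0$, with $\rho$ as in Appendix A. Hence $\|\hat\theta-\theta^0\|>\rho$. Since $D(\hat\theta)\le10b\to0$, compactness forces $\hat\theta$ to approach $T$. For large $N$, item 2 then has at least three distinct response probabilities in $\hat{\mathbf c}$, whereas it has two in $\mathbf c^0$. Therefore $\hat{\mathbf c}\not\sim\mathbf c^0$. $\square$
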